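# Rare examples programme the channel widths of deep ReLU networks trained from small initialisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep neural networks trained from small random weights develop channels of strongly connected neurons. These channels, and a period-two modulation of their width, have been proposed to be independent of the training data. Here, we show that this independence cannot hold for all data. We consider ReLU networks with biases and small Gaussian initialisation, trained by single-sample stochastic gradient descent at a small learning rate. For any depth, prescribe a channel width for each hidden layer from the third on, up to half the layer size. We construct a training set on which a sufficiently wide network converges, with high probability, to zero loss and to these relative widths within any given accuracy. The task is always noiseless linear regression in two dimensions, and the widths are set by the frequencies of rare examples. The training sets have widely separated input scales and frequencies. They depend on the hyperparameters, but not on the realised initial weights.

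## Introduction

The structure of a trained neural network reflects its data, its initialisation and its learning rule. De Jong, Meigel and Rulands [1] proposed that one large-scale feature is due to the learning rule alone. From an approximate theory, supported by experiments on four data sets, they concluded that the weights organise into a channel whose width alternates from layer to layer, whatever the data. This raises the question of how much of that morphology a data-independent theory can predict.

Some ingredients of channel formation are known rigorously. Gradient flow balances ingoing and outgoing weights [2,3], aligns the layers of deep linear networks [4], and leads to early directional convergence in homogeneous networks [5]. Recent work predicts the shares of individual neurons from the initialisation [6], bounds the effective width of shallow networks through the geometry of the data [7], and constructs shallow problems with local attractors of every effective width [8]. Gradient noise is known to deactivate neurons [9,10], and experiments show that an adversary can steer training through the order of the data [11]. None of these results determines the final sequence of widths in a deep network trained from a random state.

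Here, we follow such a training process from initialisation to convergence, at arbitrary depth, for a family of specially constructed training sets. We derive equations for fronts that deactivate the neurons of each layer, and show that the final front positions can be chosen freely from the third hidden layer on. Period-two order can therefore be produced by plain stochastic gradient descent (SGD), but so can every other period.

## Results

### Morphological description

We consider networks with inputs $x\in\mathbb R^2$, $L\ge3$ hidden layers of $N$ neurons, and one output. With $H=L+1$,
$$h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\max(z_l,0),\qquad f(x)=z_H .$$
All weights and biases start as independent centred Gaussians of variance $\varepsilon^2$. Each step draws one example independently and uniformly from a fixed finite list, which may contain repetitions. It then takes a gradient step on $\frac12(f(x)-y)^2$ with constant learning rate $\eta$. The derivative of the ReLU at zero is taken to be zero.

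The channel $S_l$ is the set of neurons in layer $l$ that are active on at least one example. Following Ref. [1], let $\Omega_{\rm in}(j,l)$ and $\Omega_{\rm out}(j,l)$ be the shares of neuron $j$ in the total absolute weight of $W_l$ and of $W_{l+1}$. The channel amplitude is
$$a_l=N\sum_j\Omega_{\rm in}(j,l)\,\Omega_{\rm out}(j,l).$$

### Channels of prescribed width

**Theorem 1.** *Fix $\delta>0$, $\rho_1=\rho_2=\frac12$ and arbitrary $\rho_3,\dots,\rho_L\in(0,\frac12]$. For all sufficiently large $N$, all $\varepsilon<\varepsilon_0(N)$ and all $\eta<\eta_0(N,\varepsilon)$, there is a training set with $2L-1$ distinct examples, with labels proportional to $x_2$, for which the following holds with probability at least $1-\delta$. SGD converges to a network of zero loss, and in every hidden layer of this network*
$$\left|\frac{|S_l|}{N}-\rho_l\right|<\delta,\qquad |a_l-\mathcal A(\rho_l)|<\delta,\qquad \mathcal A(\rho)=\frac{2\pi\rho-\sin2\pi\rho}{(1-\cos\pi\rho)^2}.$$
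*Moreover, $\sum_j|\Omega_{\rm in}(j,l)-\Omega_{\rm out}(j,l)|<\delta$.*

The probability is over both the initialisation and the sampling. Since $\mathcal A(\frac12)=\pi$ and $\mathcal A(\rho)\to\infty$ as $\rho\to0$, every sequence $a_3,\dots,a_L$ in $[\pi,\infty)$ can be approximated.

The bound $\frac12$ is unavoidable for training in which all inputs and activations stay sufficiently small. A neuron with negative initial bias then never fires and is never updated.

### Periodic and aperiodic channel amplitudes

Choose $a_l=2\pi+\cos kl$ for $l\ge3$, with $0<k\le\pi$. As $L\to\infty$ and $\delta\to0$, the autocorrelation of the amplitude increments at lag $n$ tends to $\cos kn$. The choice $k=\pi$ gives period-two order that does not decay with distance. For $k<\pi/2$ the correlation at lag one is positive, which reverses the signature reported in Ref. [1].

Patterns with two levels have an explicit law at finite width.

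**Theorem 2.** *Fix $N$, $\delta>0$ and a set $B\subseteq\{3,\dots,L\}$. For all $\varepsilon<\varepsilon_0$ and $\eta<\eta_0(\varepsilon)$, there is a training set of the same form with the following property. With probability at least $1-2L(3/4)^N-\delta$, SGD converges to zero loss and $|S_l|=K_l$ for all $l$. Here the $K_l$ are independent, with law $\mathrm{Bin}(N,\frac14)$ for $l\in B$ and $\mathrm{Bin}(N,\frac12)$ otherwise.*

### Perturbations that address a single layer

In our construction, a channel first forms on the neurons with positive bias. Each layer of this channel attenuates signals by a small factor $\lambda$. An input of order $\varepsilon\lambda^{-l}$ therefore reaches the thresholds of layer $l$, but not those of later layers. Gradients are attenuated in the opposite direction, so layer $l$ responds most strongly among the layers reached. We call such an input, with label zero, a *marker* for layer $l$.

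Markers lower the biases of their layer and deactivate its neurons one by one. The other examples resist this only in a very narrow range of biases, which single-sample steps jump across. The channel then continues to grow and turns away from the markers. This freezes the pattern.

### Implications for performance

Any finite collection of profiles can be realised with the same inputs and labels. The training sets then differ only in the multiplicities of the markers, which form an arbitrarily small fraction of the examples with nonzero input. Networks that fit the same labels exactly can thus have unrelated morphologies. Conversely, a supplier of training data can write $L-2$ bits into the layer widths without knowing the initial weights.

## Discussion

Our results separate two parts of the picture in Ref. [1]. The agreement between ingoing and outgoing weight fractions holds in all of our examples. The width, the wavelength and the sign of the correlation between increments are controlled by the data. A theorem that fixes any of these quantities, for the networks considered here, must therefore restrict the training distribution.

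The construction uses very small inputs and extremely unequal multiplicities, and we give no quantitative bounds on either. It also relies on biases and on single-sample updates. The theory of Ref. [1] omits biases, while its experiments include them and use Adam. Our results do not contradict those measurements. They leave open which properties of natural data make the observed morphology reproducible.

## Methods

### Training sets

Write $W_l=\lambda w_l$, and measure inputs, labels, biases and activations in units of $\varepsilon$. The initial biases are then standard Gaussians, and the initial $w_l$ are standard Gaussian matrices multiplied by $\varepsilon/\lambda$.

Let $\mathbf d=(1,1)$, $\mathbf v=(1,0)$ and $J_l=\eta\Lambda\lambda^{2(H-l)}$. Given constants $\kappa_l^\pm>0$, we use the following examples, with $3\le l\le L$ and $\chi=\pm$.

| Example | Input | Label | Rate |
|---|---|---|---|
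| driver | $\xi\mathbf d$ | $\xi\Lambda\lambda^H$ | $(\Lambda\xi^2\varepsilon^2\eta\lambda^{2L})^{-1}$ |
| corrector | $\mathbf v$ | $0$ | $(\varepsilon^2\eta\lambda^{2L})^{-1}$ |
| marker $(l,\chi)$ | $\chi\Lambda\lambda^{-l}\mathbf v$ | $0$ | $\kappa_l^{-\chi}\sqrt{N/2}\,/J_l$ |

With probability $1-\vartheta$, a step uses the *blank* example $x=0$, $y=0$. Otherwise it uses an example from the table, with probability proportional to its rate. All labels equal $\Lambda\lambda^Hx_2$.

Taking $\vartheta$ rational and rounding the rates to integers gives a finite list. The relative rounding error vanishes with $\eta$ and affects no estimate below.

### Order of limits

We choose $\Lambda$ large, and then $\lambda,\varepsilon,\eta,\xi,\vartheta$ small, each after all the preceding ones. The *ordered limit* is the corresponding iterated limit, with $\vartheta\to0$ innermost. Error bounds refer to iterated upper limits.

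---

# Supplementary Theory

We first eliminate the blank examples and describe the formation of the channel. We then introduce the front equations, derive them from SGD, and prove convergence. Finally, we choose the marker rates.

In Sections 1–5 we fix $N$, $L$, $\kappa$ and the standardised initial parameters. Constants $C$ may depend on these and on the range of the front solution under consideration. Constants with subscript $\Lambda$ may also depend on $\Lambda$, and those with subscript $\lambda$ on both $\Lambda$ and $\lambda$. We write $\asymp$ for equality up to such a factor $C$.

## 1. Effective updates

### 1.1 Cycles

An SGD step with $\omega=\eta(y-f(x))$ reads
$$\Delta b_l=\omega G_l,\qquad \Delta w_l=\varepsilon^2\lambda^{-1}\omega\,G_lh_{l-1}^T .$$
Here $G_H=1$, $G_l=g_l\odot q_l$, $q_l=\lambda w_{l+1}^TG_{l+1}$, and $g_l=\mathbf 1[z_l>0]$ is the vector of gates.

Let $c_j=z_j(0)$ be the *resting value* of hidden neuron $j$, and let $\phi=f(0)$. Write $\hat z=z(x)-z(0)$ and $\hat h=h(x)-h(0)$. We work up to the first time at which $\|w\|$ or $|c|$ exceeds $\Lambda$. The estimates below show that, with probability tending to one, this time is never reached.

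Let $I_l$ be the set of neurons in layer $l$ with positive initial bias. Any other neuron has pre-activation $b_j+O_\lambda(\varepsilon)<0$ on all examples. Its bias and its ingoing and outgoing weights never change, so we delete it.

A *cycle* consists of one non-blank example $x$, at step $n=0$, and the blanks that follow it, at steps $n\ge1$. With hats evaluated at the start of the cycle, define
$$M_l=\varepsilon^2\lambda^{-1}\omega_0G_l^0\hat h_{l-1}^T,\qquad k_j=q_j^0\sum_{n\ge1}\omega_n(g_j^n-g_j^0).$$
We call $k_j$ the *kick* received by neuron $j$, and put $|k|=\sum_j|k_j|$. Also put $\Phi=|\phi_{\rm start}|+|\phi_{\rm end}|$ and $R=C_\lambda(\varepsilon^2\omega_0^2+\Phi)$.

The next lemma is an elementary instance of fast relaxation onto a constraint, in the spirit of Ref. [12].

**Lemma 1.** *The $\omega_n$ with $n\ge1$ have a common sign, and*
$$\sum_{n\ge1}\omega_n=-\omega_0(1+O_\Lambda(\lambda))+O(\Phi),\qquad \mathbb E\,\phi_{\rm end}^2\le C\frac{\vartheta}{\eta}(\omega_0^2+\phi_{\rm start}^2),\tag{S1}$$
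*where the expectation is over the number of blanks. Over the whole cycle,*
$$\Delta c_j=k_j+O_\Lambda(\lambda)(|k|+|M|)+O(R),\tag{S2}$$
$$\Delta w=M+O_\lambda(\varepsilon^2)(|k|+|M|)+O(R).\tag{S3}$$

*Proof.* Both $\phi-b_H$ and $c_j-b_j$ are $C_\Lambda\lambda$-Lipschitz in the hidden biases and in $w$. Every step therefore changes $\phi$ by $\omega_n(1+O_\Lambda(\lambda))$. On a blank, $\omega_n=-\eta\phi$, so $\phi$ keeps its sign and is multiplied by at most $1-\eta/2$. The number of blanks is geometric, and (S1) follows.

Let $\Omega=\sum_{n\ge0}|\omega_n|\le C(|\omega_0|+\Phi)$. Within the cycle, $w$ moves by $O_\lambda(\varepsilon^2\Omega)$ and $c$ by $O_\Lambda(\Omega)$. Since $\Delta b_H=\sum_{n\ge0}\omega_n$,
$$\Delta b_l=\Delta b_H\,G_l^0+\sum_{n\ge1}\omega_n(G_l^n-G_l^0),$$
where
$$G_l^n-G_l^0=(g_l^n-g_l^0)\odot q_l^0+O_\Lambda(\lambda)|G_{l+1}^n-G_{l+1}^0|+O_\lambda(\varepsilon^2\Omega).$$
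All summands of $k_j$ have the same sign. Descending induction on $l$ thus gives
$$\sum_{n\ge1}|\omega_n||G_l^n-G_l^0|\le C|k|+R .$$
Consequently $\Delta b_j=k_j+O_\Lambda(\lambda)(|k|+|\Delta b_H|)+O(R)$.

The Lipschitz bound for $\phi-b_H$ gives
$$|\Delta b_H|\le\Phi+C_\Lambda\lambda(|\Delta b_{\rm hidden}|+|\Delta w|).$$
Summing the weight updates gives
$$\Delta w_l=M_l+\varepsilon^2\lambda^{-1}\Delta b_l\,h_{l-1}(0)^T+O(R).$$
Combining the last three estimates and absorbing the small coefficients yields (S2) and (S3). ∎

### 1.2 Averaging

Assign to each cycle the duration $\tau$, the inverse of the sum of the rates. Consider a time interval whose length is fixed before $\eta$.

The number of cycles in this interval does not depend on $\vartheta$. By (S1), the terms $\Phi$ therefore sum to $o(1)$ in probability as $\vartheta\to0$. We omit them until Section 5.2. The terms $\varepsilon^2\omega_0^2$ sum to $O_\lambda(\eta)$ per unit time. The blanks before the first cycle move $c$ by $O_\lambda(\varepsilon)$ and $w$ by $O_\lambda(\varepsilon^2)$, which is negligible compared with their initial sizes.

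Sums of $M$ and of marker kicks may be replaced by sums of conditional means, because the differences are martingales with variance $O_\lambda(\eta)$ per unit time. Differential relations for SGD are understood in integrated form, up to these errors.

Define $\beta\in\mathbb R^2$ by $\nabla_xf(0)=\lambda^H\beta$, and put
$$r=1-\frac{\beta\cdot\mathbf d}{\Lambda},\qquad e=\beta\cdot\mathbf v,\qquad \gamma=r\mathbf d-e\mathbf v,\qquad E=\frac{\Lambda r^2+e^2}{2}.$$
The driver and the corrector satisfy $|\hat z|\le C_\Lambda\lambda$. When all $|c_j|$ are large compared with this bound, they give no kicks. Their rates are chosen so that their mean contribution through $M$ is then $-\nabla_wE$ per unit time.

A marker of layer $l$ satisfies
$$|\hat z_i|\le\Lambda\lambda^{i-l}|w_1\mathbf v|\,\|w\|^{i-1}\qquad(1\le i\le H).\tag{S4}$$
Its contribution through $M$ is $O_\lambda(\varepsilon^2)\|w\|^L$ per unit time. Since $|q_i|\le(\lambda\|w\|)^{H-i}$, its kicks on a layer $i\le l$ total at most
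$$C\lambda^{l-i}|w_1\mathbf v|\,\|w\|^{L+H-i}\quad\text{per unit time}.\tag{S5}$$
It can kick a neuron of a later layer only if $|c_j|\le C_\Lambda\lambda$.

Call a state *quiet* if all $|c_j|$ exceed a positive constant independent of $\lambda$. In quiet states, for $j$ in layer $l$,
$$\dot w=-\nabla E+O_\lambda(\varepsilon^2)\|w\|^L,\qquad |\dot c_j|\le C\,\mathbf 1[l\ge3]\,|w_1\mathbf v|\,\|w\|^{L+H-l}+C_\Lambda\lambda\|w\|^L.\tag{S6}$$

## 2. Formation of the channel

The following lemma combines the standard balance law [2,3] with an alignment argument of the type used in Refs. [4,5]. We assume that no $I_l$ is empty, and put $u_H=1$.

**Lemma 2.** *For almost every initialisation there are unit vectors $u_l\in\mathbb R^{I_l}$, $1\le l\le L$, with the following property. For every small fixed $\alpha>0$, the norm $|w_H|$ reaches $\alpha$ while the state is still quiet. At that time*
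$$w_l=\alpha u_lu_{l-1}^T+o(1)\quad(l\ge2),\qquad w_1=u_1p^T+o(1),$$
$$p=\alpha\mathbf d/\sqrt2+O(\alpha^{H+1}),\qquad c_j=b_j(0)+O(\alpha).$$
*Here $o(1)$ refers to $\varepsilon\to0$ at fixed $\Lambda$ and $\lambda$. Given the initial biases, the $u_l$ are independent and uniform on their spheres.*

*Proof.* **An auxiliary flow.** Consider $\dot w=\nabla F$, where $F=w_H\cdots w_1\mathbf d$, started from the standardised initial weights. This flow preserves volume, because $F$ is linear in each weight. By Poincaré recurrence, almost every point whose forward orbit stays in a given ball is recurrent. But $F$ increases strictly outside its critical set, which is null. Almost every orbit is therefore unbounded.

The flow conserves $w_1\mathbf d^\perp$ and the matrices
$$D_l=w_{l+1}^Tw_{l+1}-w_lw_l^T .$$
Write $\alpha=|w_H|$ along the trajectory. Then $\|w_l\|_F^2-\alpha^2$ is constant and $d\alpha^2/dt=2F$. On an unbounded orbit, $F$ is eventually positive and $\alpha\uparrow\infty$.

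Let $u_l(w)$ be the direction of $(w_H\cdots w_{l+1})^T$, for $0\le l\le L$. Descending induction in $w_lw_l^T=w_{l+1}^Tw_{l+1}-D_l$ gives
$$w_l=\alpha\,u_l(w)u_{l-1}(w)^T+O\big(\max_i|D_i|^{1/2}\big).\tag{S7}$$
It follows that $u_0(w)\to\mathbf d/\sqrt2$, and that eventually $\dot\alpha\ge\alpha^L$.

If the error in (S7) is zero, the gradient of any linear function of $\beta$ leaves $u_1,\dots,u_L$ unchanged. By smoothness and homogeneity, $|\dot u_l|$ is at most $C\alpha^{L-2}$ times that error. Hence $|du_l/d\alpha|\le C\alpha^{-2}$, and $u_l(w)$ has a limit $u_l$. The flow and the Gaussian initial law are invariant under independent orthogonal transformations of the spaces $\mathbb R^{I_l}$. This proves the claim about the law of the $u_l$.

**The flow (S6).** Fix $K$. After rescaling weights and time, (S6) converges to the auxiliary flow until $\alpha=K\varepsilon/\lambda$.

Beyond this point, assume that $\dot\alpha\ge\alpha^L$ and $\|w\|\le C\alpha$. The term $-\nabla E$ conserves each $D_l$, so $D_l=O_\lambda(\varepsilon^2)$. Since $\gamma=\mathbf d+O(\alpha^H)$, we also have $w_1\mathbf d^\perp=O(\alpha^{H+1})+O_\lambda(\varepsilon)$. For large $K$ and small $\alpha$, (S7) shows that $\dot\alpha/\alpha^L$ stays close to $\sqrt2$, so both assumptions persist.

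As before, $|du_l/d\alpha|\le C_\lambda(\varepsilon\alpha^{-2}+\varepsilon^2\alpha^{-1})$. The remaining change of $u_l$ is thus at most $C_\lambda/K+o(1)$. Letting $K\to\infty$ gives the asserted form of the weights.

Finally, $\int\|w\|^Ldt\le C\alpha+o(1)$. By (S6), $c$ moves by $O(\alpha)$, so the state stays quiet. ∎

## 3. Front equations

### 3.1 Definition

For a neuron $j$ in layer $l$, let $u_j$ be its entry of $u_l$, and put
$$\sigma_j=\operatorname{sgn}u_j,\qquad \zeta_j=\frac{b_j(0)}{\sqrt{N/2}\,|u_j|}.$$
Input and output nodes are assigned $u_j=1$ and are always open.

Each layer has two fronts $Z_l^\pm$, which remain at zero for $l=1,2$. Neuron $j$ is *open* while $\zeta_j>Z_l^{\sigma_j}$, and *closed* afterwards. The *mass* $m_l^\sigma$ is the sum of $u_j^2$ over the open neurons of sign $\sigma$. Put $m_l=m_l^++m_l^-$ and $m_H=1$.

The first weight matrix is $u_1p^T$. An entry of $w_l$ joining two open neurons equals $A_lu_ju_k$, and it freezes when either neuron closes. Thus $\beta=\Pi p$, where
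$$\Pi=\prod_{i=2}^HA_im_i,\qquad Q_l=\prod_{i=l+1}^HA_im_i .$$

Let $F_l^\chi$ be the sum of the weight products along all paths from the first input coordinate to the output that use neurons of sign $\chi$ up to layer $l$, and open neurons afterwards. Writing each weight as the integral of its increments gives
$$F_l^\chi(t)=p_1\prod_{i>l}m_i\int_{t_2,\dots,t_H\le t}m_1^\chi\prod_{i=2}^lm_i^\chi\big(\max(t_i,t_{i+1})\big)\,dA_2(t_2)\cdots dA_H(t_H).\tag{S8}$$
The front equations are
$$\dot p=\Pi\gamma,\qquad \frac{dA_l^2}{dt}=\frac{1}{m_lm_{l-1}}\frac{d|p|^2}{dt},\qquad \dot Z_l^\sigma=\kappa_l^\sigma F_l^{-\sigma}Q_l .\tag{S9}$$
The first two equations are the gradient flow of $E$ on the open neurons.

The *front solution* is the solution with $\Lambda=\infty$, that is $r=1$, that leaves $p=A=Z=0$. We parametrise it by $s=p_2$. Before the first closure, $A_l=|p|$ and $dp_1/ds=1-|p|^Lp_1$, which has a unique solution through the origin. The solution then continues uniquely from one closure to the next.

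We call an initialisation *regular* if every $u_l$ has entries of both signs and every layer contains a neuron that never closes. Such neurons are called *survivors*.

### 3.2 Bounds

**Lemma 3.** *Let $\Lambda\le\infty$, and let the masses be nonincreasing step functions with $m_*\le m_l\le1$. The conditions $0<p_1<p_2$, $\Gamma:=\beta\cdot\gamma>0$ and $A_l\asymp|p|$ persist under (S9). They imply*
$$\int_{s\ge s_*}p_1|p|^{L+H-l}\,dt\le C/s_*\qquad(l\ge3,\ s_*\ge1).\tag{S10}$$
*The front solution satisfies these conditions, and $Z_l^\sigma(\infty)\le C\kappa_l^\sigma$. If also $m_i^{-\sigma}\ge m_*$ in all hidden layers, then $Z_l^\sigma(\infty)\ge\kappa_l^\sigma/C$. For the front solution, $C$ depends only on $L$ and $m_*$.*

*Proof.* We have $\Gamma=r\,\beta\cdot\mathbf d-e^2$, so $\Gamma\ge0$ forces $r>0$. Then $\dot p_1\ge-\Pi^2p_1$, and $\psi=p_2-p_1$ satisfies $\dot\psi=\Pi^2p_1>0$. This preserves $0<p_1<p_2$.

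At a point with $\Gamma=0$, we have $\dot A_l=0$ and $\mathbf d\cdot\gamma=r(1-p_2/p_1)<0$. Therefore
$$\dot\Gamma=\Pi^2(2|\gamma|^2-\mathbf d\cdot\gamma)>0 .$$
A closure multiplies $\beta$ by a number in $(0,1)$. This also preserves $\Gamma>0$, because $\Gamma$ is concave in $\beta$ and vanishes at zero. Since $d|p|^2/dt=2\Gamma$, the norm $|p|$ increases, and (S9) preserves $A_l\asymp|p|$.

It follows that $p_1|p|^{L+H-l}dt\asymp|p|^{1-l}d\psi$. For $s\ge s_*$ we have $|p|\ge\max(s_*,\psi)$. Integrating over $\psi>0$ gives (S10).

The front solution satisfies the three conditions for small $s$. By (S8), $F_l^{-\sigma}Q_l\le Cp_1|p|^{L+H-l}$, and the reverse bound holds under the additional mass assumption. The upper bound on $Z_l^\sigma$ follows from (S10) and $ds=\Pi\,dt$. The lower bound follows from $p_1\ge s/2$ for $s\le1/C$. ∎

## 4. Derivation of the front equations

**Lemma 4.** *For almost every regular initialisation and every $s_*$, the weights follow the front solution up to $s=s_*$, in probability in the ordered limit. In this limit, open neurons satisfy $c_j=\sqrt{N/2}\,|u_j|(\zeta_j-Z_l^{\sigma_j})$. The resting values of closed neurons continue to decrease, at a speed bounded below on each bounded range of $s$.*

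*Proof.* Call a state *ordered* if all ratios $w_{jk}/(u_ju_k)$ lie in $[1/C,C]$ and each layer contains a neuron with $c_j\ge1/C$. We first analyse a bounded time interval that starts at a size $\alpha$ from Lemma 2 and during which the state is ordered.

**Signs of kicks.** Assign the sign $\chi=+$ to the driver and the corrector. For an example of sign $\chi$, induction over the layers shows that $\hat z_j$ has sign $\chi\sigma_j$. The neurons with $c_j\ge1/C$ transmit a signal, so $|\hat z_j|\ge\min(|x|,1)/C_\lambda$. The same statements hold at the output.

During the cycle, resting values move by at most $C_\lambda\eta\min(|x|,1)$, which is much smaller. Thus $g_j^0-g_j^n$ is zero or has sign $\chi\sigma_j$. Since $q_j^0$ has sign $\sigma_j$, a nonzero kick has the sign of $\chi\omega_0$.

For zero labels, $\omega_0=-\eta f(x)$ has sign $-\chi$. For the driver, $\omega_0>0$ because $\Lambda$ is large. Hence driver kicks are upward, and all other kicks are downward.

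**Kicks near zero.** Let $K^+$ be the total of the driver kicks. Such a kick requires $|c_j|\le C_\Lambda\xi$. Within a run of consecutive driver cycles, $c_j$ therefore changes by $O_\Lambda(\xi)$ from its first kick to its last.

The number of runs exceeds the number of non-driver cycles by at most one. It is thus bounded in probability, uniformly in $\xi$. Summing (S2) over runs and neurons gives
$$K^+\le o(1)+C_\Lambda\lambda(1+K^+),$$
and so $K^+=O_\Lambda(\lambda)$.

Let $K^-$ be the total size of the kicks from the corrector and from markers of earlier layers. These require $|c_j|\le C_\Lambda\lambda$. Sum (S2) from the first to the last such kick of each neuron. All kicks not counted in $K^\pm$ are downward and are bounded by (S5). Hence
$$K^-\le K^++C_\Lambda\lambda(1+K^++K^-),$$
and $K^-=O_\Lambda(\lambda)$.

By (S5), markers of later layers also contribute only $O(\lambda)$. Up to $O_\Lambda(\lambda)$, each $c_j$ is therefore moved only by the markers of its own layer, and at bounded speed. In particular, $|c|\le C$.

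**Markers of the same layer.** Consider marker $(l,\chi)$. In every layer up to $l$, we have $|\hat z_j|\ge\Lambda/C\gg|c_j|$. Exactly the neurons of sign $\chi$ are active there. All paths contribute with the same sign, so
$$|f(x)|\asymp\Lambda\lambda^{H-l},\qquad |q_j^0|\asymp\lambda^{H-l}\quad(j\in I_l).$$
Thus $|\omega_0q_j^0|\ge J':=J_l/C$. During the cycle, $c_j-b_j$ changes by only $O_\Lambda(\lambda)J_l$. We distinguish two cases.

- If $c_j\le J'/2$, the marker with $\chi=\sigma_j$ activates $j$ and lowers $c_j$ below $-J'/3$. The neuron stays inactive on the blanks, so $|k_j|\ge J'/2$.
- If $c_j>J'/2$, the marker with $\chi=-\sigma_j$ leaves $j$ inactive. If $j$ is active on all the following blanks, then $|k_j|\ge J'/2$. Otherwise its bias has fallen by at least $J'/3$. This fall is at most $C\lambda^{H-l}\sum_{n\ge1}|\omega_n|g_j^n\le C|k_j|$.

In every ordered state, one of the two markers therefore gives $j$ a downward kick of size at least $J_l/C$. Both markers have rates of order $1/J_l$. Hence $c_j$ decreases at a speed of at least $1/C$, including near zero.

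**Passage to the limit.** By these bounds and (S3), the paths $(w,c)$ are tight, and all their limits are Lipschitz. In any limit, $c_j$ is constant in layers 1 and 2 and strictly decreasing in the other layers. All resting values are therefore nonzero outside a finite set of times.

Away from these times, $w$ follows the gradient flow on the open neurons, with $r=1$. This preserves the form of the weights described in Section 3.1. Marker $(l,\chi)$ has
$$|f(x)|=\Lambda\lambda^{H-l}\big(F_l^\chi+O(1/\Lambda)\big).$$
Among the open neurons of layer $l$, it kicks exactly those of sign $-\chi$, each by $-J_l|u_j|(F_l^\chi Q_l+o(1))$. Multiplying by its rate gives the last equation in (S9).

Lemma 2 applies for every small $\alpha$. By a diagonal argument, each limit path extends back to $p=A=Z=0$. Uniqueness identifies it with the front solution for as long as it is ordered. The front solution is ordered on every compact range of $s>0$. Choosing $C$ with room to spare therefore excludes an exit before $s_*$. ∎

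## 5. Late stages of training

Let $\hat u_l$ be the restriction of $u_l$ to the survivors, normalised to unit length. Put $\hat u_0=(0,1)$ and $\hat u_H=1$.

**Proposition 5.** *For almost every regular initialisation, with probability tending to one in the ordered limit, SGD converges to zero loss and $S_l$ is the set of survivors. The final weights satisfy $\Lambda^{-1/H}w_l\to\hat u_l\hat u_{l-1}^T$ in probability.*

We prove this in two stages.

### 5.1 Growth of the surviving channel

Almost surely, each survivor has $\zeta_j>Z_l^{\sigma_j}(\infty)$ with strict inequality. Indeed, if $j$ survives, the front solution equals the one in which $j$ is forced to stay open. Given the sets $I_l$, that solution does not depend on $b_j(0)$, which has a density.

By Lemma 4, there is therefore a constant $\underline c>0$ such that all $|c_j|\ge\underline c$ at $s=s_*$, for every sufficiently large $s_*$. The resting values of survivors are bounded below throughout.

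We next need the rank-one form with an error that vanishes at fixed $\lambda$. Let $\nu\perp u_l$ be supported on the survivors of layer $l$. On the driver and the corrector, survivors have $g_j=1$ and $\hat h_j=\hat z_j$. Hence $\nu^TM_l$ is linear in $w_{l+1}\nu$, and $M_{l+1}\nu$ is linear in $\nu^Tw_l$. By (S3), the quantity
$$|\nu^Tw_l|+|w_{l+1}\nu|$$
obeys a Gronwall inequality with rate $C_\Lambda$ and source $O_\lambda(\varepsilon^2)$. It is initially $o(1)$ by Lemma 2. It therefore remains $o(1)$ as $\varepsilon\to0$, on any interval whose length is independent of $\varepsilon$ and on which the survivors keep these gates.

While the state stays quiet after $s_*$, the surviving weights thus follow the first two equations of (S9), with finite $\Lambda$ and constant masses. The conditions of Lemma 3 hold at $s_*$, by closeness to the front solution. Since $\Pi$ increases,
$$\dot E\le-\Pi^2|\gamma|^2\le-E/C_\Lambda .$$
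After a time $O_\Lambda(\log(1/\lambda))$, we reach $E\le\lambda^{6H}$ and $|w_1\mathbf v|\le C_\Lambda\lambda^{3H}$.

By (S6) and (S10), the resting values move by at most
$$C/s_*+O_\Lambda(\lambda\log(1/\lambda))$$
during this time, with $C$ independent of $s_*$. Fix $s_*$ so large that this is less than $\underline c/2$. The state then remains quiet.

The weights of closed neurons stay $O(1)$. The differences $A_l^2m_lm_{l-1}-|p|^2$ are conserved, while $\beta$ approaches $(0,\Lambda)$. Each surviving block therefore has norm $\Lambda^{1/H}(1+o(1))$ as $\Lambda\to\infty$. This is the asserted form of the weights.

### 5.2 Convergence

From the state just reached, stop the process if $(w,c)$ moves by more than $\lambda^{2H}$. Until then, (S4) shows that all examples have the same gates. There are no kicks, and $|\nabla E|^2\ge E/C_\Lambda$.

At the end of each cycle, put $V=E+\vartheta^{-1/2}\phi^2$. By (S1), initially $V\le2\lambda^{6H}$ with probability tending to one.

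All residuals are bounded by $C_\lambda|x|\sqrt E+|\phi|$. Since $\vartheta$ is chosen after $\tau$, (S1) gives, conditionally on the past,
$$\mathbb E\Phi^2=o(\tau^2)V,\qquad \vartheta^{-1/2}\,\mathbb E\phi_{\rm end}^2=o(\tau)V .$$
Lemma 1 and the table of rates then give
$$\mathbb E\Delta w=-\tau\nabla E+o(\tau)\sqrt V,\qquad \mathbb E|\Delta w|^2=o(\tau)V,\qquad \mathbb E(|\Delta w|+|\Delta c|)\le C_\Lambda\tau\sqrt V .$$
These estimates are uniform in time. A Taylor expansion of $E$ yields
$$\mathbb EV_{\rm next}\le(1-\tau/C_\Lambda)V .$$

Summing the geometric series, the expected total movement before stopping is at most $C_\Lambda\lambda^{3H}$. By Markov's inequality, the probability of ever stopping is at most $C_\Lambda\lambda^H$.

On the complementary event, almost surely $V\to0$ and the total movement is finite. Excursions within cycles vanish with $V$. The parameters thus converge to a network of zero loss, in which the survivors are active on every example and all other neurons on none. This proves Proposition 5. ∎

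By the reverse Fatou lemma, applied at each level of the ordered limit, Proposition 5 may be averaged over the initialisation. The parameters of the training set can therefore be chosen without knowing it. The same choice serves any finite collection of vectors $\kappa$.

## 6. Selection of the morphology

### 6.1 Proof of Theorem 2

All $u_l$ have entries of both signs, except with probability at most $2L(3/4)^N$. Set $\kappa_l^-=K$ for $l\in B$, and set all other constants $\kappa_l^\sigma$ to $1/K$.

While all positive neurons are open, Lemma 3 applies with $m_*$ equal to the smallest initial positive mass. The slow fronts stay below $C/K$, so for large $K$ they close no neuron. The fast fronts end above $K/C$, so they close all negative neurons in the layers of $B$. A deterministic $K$ achieves this outside an event of arbitrarily small probability.

The survivors are then $\{j\in I_l:u_j>0\}$ for $l\in B$, and $I_l$ otherwise. By Lemma 2, their numbers are independent binomial variables with the stated parameters. Proposition 5 completes the proof. ∎

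### 6.2 Proof of Theorem 1

By continuity of $\mathcal A$, we may assume $\rho_l<\frac12$ for $l\ge3$. Our target front positions are $Z_l^*=\cot\pi\rho_l$.

**Limiting masses.** Regard $m_l^\sigma$ as a function of its front position $Z$. Let $U$ and $Y$ be independent standard Gaussians. By Lemma 2, the law of large numbers and monotonicity, this function converges uniformly in probability, as $N\to\infty$, to
$$\mu(Z)=\mathbb E\big[U^2;\,Y>Z|U|\big]=\frac{\Theta-\sin\Theta\cos\Theta}{\pi},\qquad \Theta=\operatorname{arccot}Z .$$
Temporarily replace the argument of each mass by $\min(Z,Z_l^*+1)$. The truncated limits are Lipschitz and bounded below by a positive constant.

**Stability.** Compare two front solutions whose step masses lie within a small distance $\Delta_0$ of these truncated limits. Suppose their vectors $\kappa$ lie in a bounded set and differ by at most $\Delta_0$. In the variable $s$,
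$$\frac{p_1}{s}=1-\frac1s\int_0^se\,ds',\qquad A_l^2=2\int_0^s\frac{s'+p_1(1-e)}{m_lm_{l-1}}\,ds',\qquad \frac{dZ_l^\sigma}{ds}=\frac{\kappa_l^\sigma F_l^{-\sigma}Q_l}{\Pi}.$$
On $(0,s_*]$, the quantities $p_1/s$, $A_l/s$ and $dA_l/ds$ are bounded, and $A_l/s\ge1$. Let $D(s)$ be the largest difference between the two solutions in $p_1/s$, $A_l/s$ and $Z$, up to $s$.

The masses and $dA_l/ds$ differ by at most $C(\Delta_0+D)$. By (S8), so does $dZ/ds$. The values of $e=\Pi p_1$ differ by at most $Cs^H(\Delta_0+D)$.

The first and third equations now bound the differences in $p_1/s$ and $Z$ by $C\Delta_0+C\int_0^sD$. The same bound follows for the masses, and then for $A_l/s$ from the second equation. Gronwall's inequality gives $D\le C\Delta_0$.

By (S10), the motion of the fronts after $s_*$ is uniformly $O(1/s_*)$. As the step masses approach their limits, the final fronts therefore converge to functions $\bar Z_l(\kappa)$ that are continuous in $\kappa$. We take $\kappa_l^+=\kappa_l^-=\kappa_l$, so that by symmetry both fronts of a layer have the same limit.

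**Choice of rates.** Lemma 3 gives $\kappa_l/C\le\bar Z_l(\kappa)\le C\kappa_l$, with $C$ independent of $\kappa$. The continuous map
$$\kappa\longmapsto\big(Z_l^*\kappa_l/\bar Z_l(\kappa)\big)_{l=3}^L$$
thus sends the box $\prod_{l\ge3}[Z_l^*/C,\,CZ_l^*]$ into itself. By Brouwer's theorem it has a fixed point, at which $\bar Z_l(\kappa)=Z_l^*$ for all $l\ge3$.

Use this $\kappa$. The final fronts of the truncated system at width $N$ converge in probability to $Z_l^*$. With probability tending to one, the truncation is never reached and the initialisation is regular.

**Widths and amplitudes.** In the plane of $(Y,U)$, the survivors asymptotically fill the sector $\mathcal S_l=\{Y>Z_l^*|U|\}$, whose half-angle is $\pi\rho_l$. By Proposition 5, $|S_l|/N\to\rho_l$. Both weight fractions of neuron $j$ tend to $|\hat u_j|/\|\hat u_l\|_1$ in the ordered limit. As $N\to\infty$, we therefore obtain
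$$a_l\to\frac{\mathbb E[U^2;\mathcal S_l]}{\mathbb E[|U|;\mathcal S_l]^2}=\frac{(\pi\rho_l-\sin\pi\rho_l\cos\pi\rho_l)/\pi}{(1-\cos\pi\rho_l)^2/(2\pi)}=\mathcal A(\rho_l).$$
Choosing $N$ large, and then the remaining parameters in the stated order, proves the theorem. ∎
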